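\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{algorithm,algpseudocode,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\dtr}{\mathrm d_{\mathrm{tr}}}
\newcommand{\Fid}{\mathrm F}
\newcommand{\ok}{\mathbf 1_{\mathcal E}}

\title{Optimal Trace Distance Estimation\\ Without Quantum Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

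\begin{document}
\maketitle

\begin{abstract}
Two laboratories each hold samples of an unknown $d$-dimensional quantum state.
We show that the trace distance between their states can be estimated with
additive error $\varepsilon$ from the classical outcomes of one measurement in
each laboratory, on
\[
\Theta\!\left(\frac{d^2}{\varepsilon^2\log^2(d)\max\{1,\varepsilon^2\log^2(d)\}}\right)
\]
samples. By Wang (2026) and Chen, Gao, and Wang (2026), this is also the optimal
rate for joint measurements, so quantum communication saves at most a constant
factor. The same two outcomes give the Uhlmann fidelity at the same optimal rate.
The estimator uses two rounds of random purification and a polynomial that
rarely alternates between the two states.
\end{abstract}

\tableofcontents

\section{Introduction}

Trace distance and Uhlmann fidelity are the standard measures of closeness for
quantum states (cf.\ \cite{Wat18}). For density operators $\rho,\sigma$ on
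$\CC^d$, they are
\[
\dtr(\rho,\sigma)=\tfrac12\norm{\rho-\sigma}_1,\qquad
\Fid(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1 .
\]
One reason to estimate them is to compare the outputs of two devices, which may
stand in laboratories with no quantum channel between them \cite{EVB+20}.

Each laboratory can run tomography, which gives the trace distance with error
$\varepsilon$ from $O(d^2/\varepsilon^2)$ samples \cite{OW16}. Chen, Gao, and Wang
\cite{CGW26b} recently reduced the number of samples to $O(S(d,\varepsilon))$, where
\[
S(d,\varepsilon)=\frac{d^2}{\varepsilon^2\log^2(d)\max\{1,\varepsilon^2\log^2(d)\}}.
\]
Their observable is built from cyclic shifts that interleave samples of $\rho$
with samples of $\sigma$, so it has to be measured on both sets of samples
together. We ask:
\[
\textit{Does the saving survive if the samples of $\rho$ and $\sigma$ never meet?}
\]

\paragraph{Upper bounds.}
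With joint measurements, trace distance estimators for low-rank states were given
in \cite{WZ24,LT26}. The bound of \cite{LT26} is $O(\mathrm{rank}^2/\varepsilon^2)$,
and it covers fidelity too. The rate $S(d,\varepsilon)$ was attained for the
spectrum of one state in \cite{BST26}, and for the trace distance in \cite{CGW26b}.
With classical communication only, the overlap $\tr(\rho\sigma)$ can be estimated
without tomography \cite{EVB+20,ALL22}, but it determines neither $\dtr$ nor $\Fid$
for mixed states. For these two quantities we know of no earlier bound below
tomography in this model.

\paragraph{Lower bounds.}
For sufficiently small $\varepsilon$, Wang \cite[Theorems~1.5 and~1.7]{Wan26} proved
that each of $\dtr$ and $\Fid$ requires $\Omega(S(d,\varepsilon))$ samples, even with
joint measurements. Separating the laboratories can be very costly. At constant
error, the overlap of two pure states takes $O(1)$ samples with the swap test, and
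$\Omega(\sqrt d)$ samples with classical communication only \cite{ALL22}.

\subsection{Main result}

We work with \emph{separate measurements}. The laboratories agree on a basis of
$\CC^d$. Each measures its own samples collectively and publishes the classical
outcome. They do not interact, and they share no entanglement or randomness.

\begin{theorem}\label{thm:main}
For every $d\ge2$ and $0<\varepsilon<1$, there is a measurement on
\[
O\!\left(\frac{d^2}{\varepsilon^2\log^2(d)\max\{1,\varepsilon^2\log^2(d)\}}\right)
\]
samples of a $d$-dimensional state with the following property. For all states
$\rho$ and $\sigma$, its outcome on $\rho$ and its outcome on $\sigma$ together
determine estimates of $\dtr(\rho,\sigma)$ and $\Fid(\rho,\sigma)$. Each estimate has
additive error at most $\varepsilon$ with probability at least $1-\frac14d^{-1/4}$.
\end{theorem}

By \cite{Wan26}, no protocol does better by more than a constant factor, even with
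unlimited quantum communication. At constant error, each laboratory uses
$O(d^2/\log^4(d))$ samples, which is too few to learn its own state.

Like a classical shadow \cite{HKP20}, an outcome can be stored and reused. A state
can therefore be compared with states that are prepared long after it was measured.

\begin{corollary}\label{cor:many}
Let $\rho_1,\dots,\rho_M$ be unknown $d$-dimensional states. Separate measurements on
\[
O\!\left(S(d,\varepsilon)\left(1+\frac{\log(M)}{\log(d)}\right)\right)
\]
samples of each give all pairwise trace distances and fidelities with additive error
$\varepsilon$, with probability at least $2/3$.
\end{corollary}

\begin{remark}[Comparison with the joint estimator \cite{CGW26b}]
Theorem~\ref{thm:main} implies \cite[Theorem~1.1]{CGW26b}. From that paper we take
the absolute-value polynomial, its low-rank error bound, and the idea of telescoping
over dyadic scales. The measurement, the filters, and the variance analysis are
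different. The low-rank bound of \cite[Corollary~1.2]{CGW26b}, which does not depend
on $d$, cannot hold for separate measurements, by \cite{ALL22}. We make no claim
about running time.
\end{remark}

Table~\ref{tab:summary} places the result among the known bounds.

\begin{table}[!htp]
\centering
\caption{Samples of each state needed in dimension $d$.}
\label{tab:summary}
\begin{tabular}{cccc}
\toprule
Measurements & Quantity & Sample Complexity & References\\
\midrule
Separate & $\dtr$ & $O(d^2/\varepsilon^2)$ & Implied by \cite{OW16}\\
Joint & $\dtr,\ \Fid$ & $O(d^2/\varepsilon^2)$ & \cite{LT26}\\
Joint & $\dtr$ & $O(S(d,\varepsilon))$ & \cite{CGW26b}\\
Separate & $\dtr,\ \Fid$ & $O(S(d,\varepsilon))$ & This Work\\
\midrule
Joint & $\dtr,\ \Fid$ & $\Omega(S(d,\varepsilon))$ & \cite{Wan26}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technique overview}

\paragraph{An unbiased plug-in estimate.}
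Random purification \cite{TWZ25} turns samples of $\rho$ into samples of a pure
state, which we view as a matrix $\psi$ with $\psi\psi^\dagger=\rho$. As in
\cite{PSTW25}, we then apply a pure-state measurement. From about $n$ samples we
obtain $U=\psi+\xi_1$ and $U'=\psi^\dagger+\xi_2$, where $\xi_1,\xi_2$ are
\emph{independent} complex Gaussian matrices. The matrix $UU'$ is not Hermitian, but
every polynomial in its entries is an unbiased estimate of the same polynomial in
$\rho$. This is a form of Stefanski's device of adding imaginary noise \cite{Ste89}.
It gives the optimal rate when $n=\Omega(d^2)$.

\paragraph{A small environment, measured again.}
For $n\ll d^2$ the noise in $UU'$ is too large, and we make two changes. First, we
purify into an environment of dimension $r\approx9\sqrt n$, even when $\rho$ has
larger rank. This is possible because the Young diagram of $O(n)$ samples has
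$O(\sqrt n)$ rows. The quasi-purification of \cite{PSTW25} also fits the environment
to the number of rows. Second, on half of the purified samples we discard the system,
purify the environment again, and measure. This gives a noisy $r\times r$ matrix
$\chi$ with $\chi\chi^\dagger=\psi^\dagger\psi$, so that
\[
\rho\,g(\rho)=\psi\,g(\chi\chi^\dagger)\,\psi^\dagger
\]
for every polynomial $g$. All the degree of $g$ is spent in dimension $r$. Noise in
dimension $d$ enters only at the two ends.

\paragraph{Choosing the approximation polynomial.}
Each passage through $\CC^d$ costs a power of $d/r$ in the variance, so the polynomial
should seldom alternate between $\rho$ and $\sigma$. The filters of \cite{CGW26b} are
functions of $\rho+\sigma$, and their monomials can alternate at every factor. We
filter each state on its own instead. This requires accurate filters, whose degree is
too large. We therefore split each filter into frequency bands and limit how often
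each band may occur in a product. Splitting by norm is used in a similar way in
Hamiltonian simulation \cite{Low19}. The resulting polynomial has degree
$O(\sqrt d/\varepsilon)$ and only $O(1/\varepsilon)$ alternations.

\paragraph{Bounding the variance.}
For states of rank at most $r$, the outcomes are exactly Gaussian, and Wick's formula
expresses the variance as a polynomial in $\rho$ and $\sigma$. For larger rank the
matrices $\psi,\chi$ do not exist. We show that the same polynomial still gives the
variance, up to an exponentially small error, and we bound it by contour integration.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the polynomial and the local measurement.
Section~\ref{sec:estimator} combines them, bounds the bias, and states the variance
bound, which is proved in Section~\ref{sec:variance}. Section~\ref{sec:main} deduces
Theorem~\ref{thm:main} and Corollary~\ref{cor:many}. The approximation estimates are
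in Appendix~\ref{app:poly}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and random purification}

We write $\norm{\cdot}_p$ for the Schatten norms. Logarithms are natural unless a base
is shown. The letter $C$ denotes a universal constant that may change from line to
line, and constants with subscripts are fixed. A \emph{Gaussian matrix of variance
$\nu$} has independent, circularly symmetric complex Gaussian entries $z$ with
$\E\abs z^2=\nu$.

We identify a unit vector in $\CC^d\otimes\CC^r$ with a $d\times r$ matrix $\psi$. Its
marginals on the \emph{system} $\CC^d$ and the \emph{environment} $\CC^r$ are
$\psi\psi^\dagger$ and $\overline{\psi^\dagger\psi}$.

\begin{lemma}[Random purification \cite{TWZ25}; see also \cite{PSTW25}]\label{lem:purify}
For all $N$ and $r\le d$ there is a channel $\mathsf{Purify}_r$ such that, for every
state $\rho$ on $\CC^d$ of rank at most $r$,
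\[
\mathsf{Purify}_r(\rho^{\otimes N})=\E_\psi\,(\lvert\psi\rangle\langle\psi\rvert)^{\otimes N},
\]
where $\psi$ is a uniformly random purification of $\rho$ in $\CC^d\otimes\CC^r$.
\end{lemma}

The next measurement is Hayashi's pure-state measurement \cite{Hay98} with a random
radius. Equivalently, it is heterodyne detection.

\begin{lemma}[Gaussian measurement]\label{lem:gauss}
There are measurements $\mathsf{Gauss}$ on the spaces $(\CC^k)^{\otimes N}$, $N\ge0$,
with the following property. On a $\mathrm{Poisson}(\mu)$ number of samples of a unit
vector $\psi$, the outcome has the law of $\sqrt\mu\,e^{i\theta}\psi+G$, where $\theta$
is uniform and $G$ is an independent Gaussian vector of variance one.
\end{lemma}

\begin{proof}
The operators $(zz^\dagger)^{\otimes N}e^{-\norm z^2}/(\pi^kN!)$, $z\in\CC^k$, integrate
to the projector onto the symmetric subspace. Use them as a measurement there, and
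output $0$ on the orthogonal complement. The outcome has density
\[
\pi^{-k}e^{-\norm z^2-\mu}\sum_{N\ge0}\frac{\mu^N\abs{z^\dagger\psi}^{2N}}{(N!)^2}
=\E_\theta\,\pi^{-k}e^{-\norm{z-\sqrt\mu e^{i\theta}\psi}^2}.\qedhere
\]
\end{proof}

\subsection{Absolute-value approximation}

\begin{lemma}[{\cite[Lemmas~2.3 and~2.4]{CGW26b}}]\label{lem:abs}
For each integer $K\ge2$ there is a real even polynomial $q_K$ of degree at most $K$,
with $q_K(0)=0$ and $\abs{q_K'}\le1$ on $[-1,1]$, that has the following property. Put
$q_{K,s}(x)=s\,q_K(x/s)$. If $A,B$ are Hermitian matrices of the same size with
operator norms at most $s$, then
\[
\abs*{\bigl(\norm A_1-\norm B_1\bigr)-\tr\bigl(q_{K,s}(A)-q_{K,s}(B)\bigr)}
\le\frac{Cs}{K}\rank(A-B).
\]
\end{lemma}

For the same $A,B$, differentiating along the segment between them gives
\begin{equation}\label{eq:qlip}
\abs{\tr q_{K,s}(A)-\tr q_{K,s}(B)}\le\norm{A-B}_1 .
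\end{equation}

\begin{lemma}[Growth of polynomials]\label{lem:growth}
If a complex polynomial $p$ of degree at most $k$ satisfies $\abs p\le1$ on $[-R,R]$,
then $\abs{p(z)}\le e^{k\abs z/R}$ for all $z\in\CC$.
\end{lemma}

\begin{proof}
Take $R=1$. Bernstein's inequality gives
$\abs{p(z)}\le\max_\pm\abs{z\pm\sqrt{z^2-1}}^k$, and
$\abs z+\sqrt{1+\abs z^2}\le e^{\abs z}$.
\end{proof}

By Cauchy's estimate, the absolute values of the coefficients of $q_K$ therefore sum
to at most $C^K$.

\subsection{A multiscale polynomial with short words}

We treat both quantities at once. For $d\times d$ matrices $A,B$, let
\[
Y(A,B)=AA^\dagger-BB^\dagger\qquad\text{or}\qquad
Y(A,B)=\begin{pmatrix}0&A^\dagger B\\B^\dagger A&0\end{pmatrix}.
\]
If $\rho=uu^\dagger$ and $\sigma=vv^\dagger$, then
$\Delta(\rho,\sigma):=\frac12\norm{Y(u,v)}_1$ equals $\dtr(\rho,\sigma)$ in the first
case and $\Fid(\rho,\sigma)$ in the second. For real functions $g,h$, write
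\[
\rho[g]=\rho\,g(\rho),\qquad Y_h=Y\bigl(u\,h(u^\dagger u),\,v\,h(v^\dagger v)\bigr).
\]
For even $k\ge2$ we have, in the two cases,
\begin{equation}\label{eq:powers}
\tr Y_h^k=\tr\bigl((\rho[h^2]-\sigma[h^2])^k\bigr)\qquad\text{or}\qquad
\tr Y_h^k=2\tr\bigl((\rho[h^2]\,\sigma[h^2])^{k/2}\bigr).
\end{equation}
A \emph{word} is an expression $\tr(\omega_1[g_1]\cdots\omega_k[g_k])$ with
$\omega_i\in\{\rho,\sigma\}$ and polynomials $g_i$. Its \emph{length} is $k$, and its
\emph{degree} is $k+\sum_i\deg g_i$.

\paragraph{Polynomial filters.}
The filter at scale $b$ is a sum of frequency bands indexed by $t$.

\begin{lemma}[Filter bands]\label{lem:filter}
For each $0<b\le1$ there are real polynomials $h_{b,t}$, $t\ge0$, of degree at most
$2^t/\sqrt b$, such that
\[
\abs{h_{b,t}(x)}\le\frac{C2^{-8t}}{(1+x/b)^2}\quad(0\le x\le4),\qquad
\abs{xh_{b,t}'(x)}\le C2^{-8t}\quad(0\le x\le3),
\]
and $h_b:=\sum_{t\ge0}h_{b,t}$ equals $1$ on $[0,b]$.
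\end{lemma}

The proof is in Appendix~\ref{app:filter}. If $h=\sum_tz_th_{b,t}$ with real
$\abs{z_t}\le4^t$, then $\sqrt x\,\abs{h(x)}\le C\sqrt b$ on $[0,4]$. So there is a
constant $C_1\ge1$ such that, for all such $h$,
\begin{equation}\label{eq:Ynorm}
\norm{Y_h}_\infty\le C_1b\qquad\text{whenever }\norm u_\infty,\norm v_\infty\le2 .
\end{equation}

\paragraph{Multiscale construction.}
Fix $K\ge2$. For $1/d\le b\le1$ and $C_1b\le s\le2C_1b$, set
\[
T=\ceil*{\tfrac14\log_2(Kdb)},\qquad m_t=\ceil{12K4^{-t}}+2^T,
\]
and, for $z=(z_0,\dots,z_T)$,
\[
h_z=\sum_{t=0}^Tz_th_{b,t},\qquad G_z=\tr q_{K,s}(Y_{h_z}).
\]
By \eqref{eq:powers}, $G_z$ expands into words in which every $g_i$ has the form
$h_{b,t}h_{b,t'}$. Delete each word in which some band $h_{b,t}$ occurs more than $m_t$
times, and then put $z=(1,\dots,1)$. We call the result the \emph{block}
$P_{b,s}(\rho,\sigma)$.

With $J=\lfloor\log_2d\rfloor$, $b_\ell=2^{-\ell}$, and $s_\ell=C_1b_\ell$, define
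\begin{equation}\label{eq:f}
f=\frac12\sum_{\ell=0}^{J}P_{b_\ell,s_\ell}-\frac12\sum_{\ell=0}^{J-1}P_{b_{\ell+1},s_\ell}.
\end{equation}

\begin{proposition}[Block bounds]\label{prop:block}
Every block $P_{b,s}$ has the following properties.
\begin{enumerate}
\item Its words have length at most $K$ and degree at most $D:=41K\sqrt d$.
\item For all states $\rho,\sigma$,
$\abs{P_{b,s}(\rho,\sigma)-\tr q_{K,s}(Y_{h_b})}\le C/(K^2db)$.
\item On the set $\norm u_\infty,\norm v_\infty\le3/2$, the map
$(u,v)\mapsto P_{b,s}(uu^\dagger,vv^\dagger)$ is $C\sqrt d$-Lipschitz for the
Hilbert--Schmidt norm.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:block}.

\subsection{Local records}

Schur--Weyl duality decomposes $(\CC^d)^{\otimes N}$ into isotypic components indexed
by Young diagrams. Let $\Pi_N$ project onto the components whose diagram has at most
$r$ rows. It commutes with every $\rho^{\otimes N}$, and
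$\Pi_N\rho^{\otimes N}=\rho^{\otimes N}$ if $\rank\rho\le r$.

\begin{algorithm}[H]
\caption{$\mathsf{Record}(n;\rho)$}\label{alg:record}
\begin{algorithmic}[1]
\State Set $r=\min\{d,\ceil{9\sqrt n}\}$. Draw independent
$N_1,N_2\sim\mathrm{Poisson}(n)$ and take $N=N_1+N_2$ samples.
\State Measure $\{\Pi_N,I-\Pi_N\}$, and abort on the second outcome.
\State Apply $\mathsf{Purify}_r$ to the $N$ samples.
\State Apply $\mathsf{Gauss}$ to the first $N_1$ outputs, obtaining $Z\in\CC^{d\times r}$.
\State From the other $N_2$ outputs keep only the environments. Apply
$\mathsf{Purify}_r$ and then $\mathsf{Gauss}$ to them, and let $\tilde Z\in\CC^{r\times r}$
be the complex conjugate of the outcome.
\State Draw independent Gaussian matrices $\Gamma,\tilde\Gamma$ of variance one, and return
\[
U=\frac{Z+\Gamma}{\sqrt n},\quad U'=\frac{(Z-\Gamma)^\dagger}{\sqrt n},\quad
X=\frac{\tilde Z+\tilde\Gamma}{\sqrt n},\quad X'=\frac{(\tilde Z-\tilde\Gamma)^\dagger}{\sqrt n}.
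\]
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Records of low-rank states]\label{prop:record}
If $\rank\rho\le r$, then Algorithm~\ref{alg:record} does not abort, and its output has
the law of
\begin{equation}\label{eq:model}
U=\psi+\xi_1,\qquad U'=\psi^\dagger+\xi_2,\qquad X=\chi+\xi_3,\qquad X'=\chi^\dagger+\xi_4 .
\end{equation}
Here $\psi\psi^\dagger=\rho$ and $\chi\chi^\dagger=\psi^\dagger\psi$. The $\xi_i$ are
Gaussian matrices of variance $\nu=2/n$, independent of each other and of $(\psi,\chi)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:purify}, Step~3 produces copies of one random purification $\psi$,
whose law does not depend on $N_1,N_2$. Given $\psi$, Steps~4 and~5 are independent,
and Step~5 measures copies of a purification $\overline\chi$ of
$\overline{\psi^\dagger\psi}$. Apply Lemma~\ref{lem:gauss} twice and absorb the phases
into $\psi$ and $\chi$. Finally, if $G,\Gamma$ are independent Gaussian matrices of
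variance one, then $G+\Gamma$ and $G-\Gamma$ are independent and have variance two.
\end{proof}

For a polynomial $g$, define the \emph{plug-in matrix}
\[
\widehat\rho[g]=
\begin{cases}
U\,g(U'U)\,U',&r=d,\\
U\,g(XX')\,U',&r<d.
\end{cases}
\]
Define $\widehat\sigma[g]$ in the same way from the record of $\sigma$. If $P$ is a given
linear combination of words, $\widehat P$ denotes the result of replacing each factor
$\omega_i[g_i]$ by $\widehat\omega_i[g_i]$.

Suppose that both records have the form \eqref{eq:model}. Then $\widehat P$ is a
holomorphic polynomial in the noise entries, with constant term $P(\rho,\sigma)$. Every
nonconstant monomial in these entries has mean zero, so
\begin{equation}\label{eq:unbiased}
\E\widehat P=P(\rho,\sigma).
\end{equation}

\section{The estimator}\label{sec:estimator}

Algorithm~\ref{alg:main} handles dimensions $d\ge d_0$. The constants $C_0,C_*,d_0$ are
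fixed in Section~\ref{sec:main}, where smaller dimensions are also treated.

\begin{algorithm}[H]
\caption{$\mathsf{EstimateSeparately}(d,\varepsilon;\rho,\sigma)$}\label{alg:main}
\begin{algorithmic}[1]
\State Set $n=\ceil{C_*S(d,\varepsilon)}$ and $K=\ceil{C_0/\varepsilon}$.
\State One laboratory runs $\mathsf{Record}(n;\rho)$, and the other runs
$\mathsf{Record}(n;\sigma)$.
\State If either run aborts, return $0$. Otherwise return $\operatorname{Re}\widehat f$,
with $f$ from \eqref{eq:f}.
\end{algorithmic}
\end{algorithm}

Only the last step, which is classical, depends on whether $\Delta$ is the trace distance
or the fidelity.

\begin{proposition}[Bias bound]\label{prop:bias}
For all states $\rho,\sigma$, we have $\abs{f(\rho,\sigma)-\Delta(\rho,\sigma)}\le C/K$.
\end{proposition}

\begin{proof}
Take $u=\sqrt\rho$ and $v=\sqrt\sigma$. Let $Y_\ell$ be $Y_h$ for $h=h_{b_\ell}$,
$0\le\ell\le J$, and put $Y_{J+1}=0$. Since $h_{b_0}=1$ on $[0,1]$,
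\[
2\Delta=\norm{Y_0}_1=\sum_{\ell=0}^J\bigl(\norm{Y_\ell}_1-\norm{Y_{\ell+1}}_1\bigr).
\]
Let $k_\ell$ count the eigenvalues of $\rho$ and of $\sigma$ that exceed $b_\ell/2$. For
$\ell<J$, the filters at scales $b_\ell$ and $b_{\ell+1}$ agree on all other eigenvalues,
so $\rank(Y_\ell-Y_{\ell+1})\le2k_\ell$. An eigenvalue $\lambda$ contributes at most
$4\lambda$ to $\sum_\ell b_\ell k_\ell$, so this sum is at most $8$. Also,
$b_J\rank(Y_J)\le4$. By \eqref{eq:Ynorm} and Lemma~\ref{lem:abs},
\[
\abs*{2\Delta-\sum_{\ell=0}^J\tr\bigl(q_{K,s_\ell}(Y_\ell)-q_{K,s_\ell}(Y_{\ell+1})\bigr)}
\le\frac CK .
\]
By Proposition~\ref{prop:block}(2), the sum on the left differs from $2f$ by at most
$\sum_\ell C/(K^2db_\ell)\le C/K^2$.
\end{proof}

Let $\mathcal E$ be the event that neither run aborts, and put
\[
\Lambda=\frac1\varepsilon\min\left\{\frac d{\sqrt n},\ \frac{\sqrt d}{n^{1/4}}\right\}.
\]

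\begin{proposition}[Variance bound]\label{prop:variance}
Fix $C_0\ge2$ and let $K=\ceil{C_0/\varepsilon}$. If $d$ is sufficiently large and $n$
satisfies $\Lambda\le\log(d)$, then for every block $P$ and all states $\rho,\sigma$,
\[
\E\bigl[\abs{\widehat P-P(\rho,\sigma)}^2\ok\bigr]\le\frac{C\varepsilon^2}{\sqrt d}\,e^{C\Lambda}.
\]
\end{proposition}

\section{Variance analysis}\label{sec:variance}

Fix a block $P=P_{b,s}$. When $r=d$, the model \eqref{eq:model} holds for all states, and
a gradient bound is enough. When $r<d$, we compute the second moment for states of low
rank, transfer the formula to all states, and then bound it.

\subsection{Full environment}

\begin{lemma}\label{lem:full}
If $r=d$, then
$\E\abs{\widehat P-P(\rho,\sigma)}^2\le\frac{Cd}n\exp\bigl(CD\sqrt{d/n}+CD^2/n\bigr)$.
\end{lemma}

\begin{proof}
The function $p(u,u',v,v')=P(uu',vv')$ is a holomorphic polynomial of degree at most $2D$.
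Condition on the purifications $\psi_\rho,\psi_\sigma$. Then $\widehat P=p(\zeta+\xi)$, where
$\zeta=(\psi_\rho,\psi_\rho^\dagger,\psi_\sigma,\psi_\sigma^\dagger)$ and $\xi$ consists of
four independent Gaussian matrices of variance $\nu$. The monomials $\xi^\alpha$ in the
entries are orthogonal, with $\E\abs{\xi^\alpha}^2=\alpha!\,\nu^{\abs\alpha}$. Comparing
coefficients gives
\begin{equation}\label{eq:poincare}
\E\abs{p(\zeta+\xi)-p(\zeta)}^2\le\nu\,\E\norm{\nabla p(\zeta+\xi)}_2^2 .
\end{equation}

Let $\mathcal R$ be the real space of tuples $(u,u^\dagger,v,v^\dagger)$, and let
$\norm\cdot_\infty$ of a tuple be the largest operator norm in it. Every tuple is
$\xi'+i\xi''$ with $\xi',\xi''\in\mathcal R$, and neither part has larger
$\norm\cdot_\infty$ or $\norm\cdot_2$ than the tuple itself. Decompose $\xi$ in this way,
and let $H\in\mathcal R$. Since $\norm\zeta_\infty\le1$, Proposition~\ref{prop:block}(3) gives
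\[
\abs{\partial_Hp(\zeta+y'\xi'+y''\xi'')}\le C\sqrt d\,\norm H_2
\qquad\text{for real }\abs{y'},\abs{y''}\le\frac1{4\norm\xi_\infty}.
\]
Apply Lemma~\ref{lem:growth} in $y'$ and in $y''$, and evaluate at $(1,i)$. Splitting a
general direction $H$ into its two parts, we obtain
\[
\norm{\nabla p(\zeta+\xi)}_2\le C\sqrt d\,e^{16D\norm\xi_\infty}.
\]
The bound $\E\norm\xi_\infty\le C\sqrt{d\nu}$ and Gaussian concentration
(cf.\ \cite{Ver18}) give $\E e^{a\norm\xi_\infty}\le\exp(Ca\sqrt{d\nu}+Ca^2\nu)$ for
$a\ge0$. Take $a=32D$ and substitute in \eqref{eq:poincare}.
\end{proof}

\subsection{From low rank to arbitrary rank}

For a polynomial $Q$ in the entries of $\rho$ and $\sigma$, let $\norm Q_{\mathrm{coef}}$
be the sum of the absolute values of its coefficients.

\begin{lemma}[Transfer of moments]\label{lem:transfer}
Let $n\ge100$ and $r=\ceil{9\sqrt n}<d$. Let $\Phi$ be a polynomial in the entries of the
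two records and their conjugates. Suppose that a polynomial $Q$ of degree at most $n$
satisfies $\E\Phi=Q(\psi_\rho\psi_\rho^\dagger,\psi_\sigma\psi_\sigma^\dagger)$ whenever
both records have the form \eqref{eq:model} with fixed $\psi,\chi$, not necessarily
normalized, such that $\chi\chi^\dagger=\psi^\dagger\psi$. Then, for states $\rho,\sigma$
of any rank,
\[
\abs*{\E[\Phi\ok]-Q(\rho,\sigma)}\le2^{2-r}\norm Q_{\mathrm{coef}} .
\]
In particular, $\Pr[\mathcal E]\ge1-2^{2-r}$.
\end{lemma}

\begin{proof}
We first show that $\Pi_N\rho^{\otimes N}$ lies in the linear span $\mathcal S$ of the
operators $\omega^{\otimes N}$, where $\omega$ ranges over states of rank at most $r$. A
polynomial in $(g,g')\in\CC^{d\times r}\times\CC^{r\times d}$ that vanishes whenever
$g'=g^\dagger$ is zero. Hence $\mathcal S$ is the span of $A^{\otimes N}$ over all matrices
$A$ of rank at most $r$. This is a two-sided ideal in the algebra spanned by all
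$A^{\otimes N}$. By Schur--Weyl duality, that algebra is a direct sum of full matrix
algebras indexed by Young diagrams. The tensor power of a rank-$r$ projector is nonzero in
each summand whose diagram has at most $r$ rows. So $\mathcal S$ contains all these
summands, and the claim follows.

Let $e_{N,N'}(\rho,\sigma)$ be the expectation of $\Phi\ok$, given that the laboratories
take $N$ and $N'$ samples. It grows at most polynomially in $N,N'$, and it is a linear
functional of
\begin{equation}\label{eq:projected}
\Pi_N\rho^{\otimes N}\otimes\Pi_{N'}\sigma^{\otimes N'}.
\end{equation}
Suppose for now that both ranks are at most $r$. Multiply the Poisson means in the two
laboratories by $\alpha,\beta>0$, and change nothing else. This does not change $e_{N,N'}$,
and it multiplies $\psi,\chi$ in \eqref{eq:model} by $\sqrt\alpha$ and by $\sqrt\beta$,
respectively. Thus, with $m=2n$,
\[
\sum_{N,N'}\frac{(m\alpha)^N(m\beta)^{N'}}{N!\,N'!}\,e_{N,N'}(\rho,\sigma)
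=e^{m(\alpha+\beta)}Q(\alpha\rho,\beta\sigma).
\]
Write $Q=\sum_{k,l}\tr(H_{k,l}\,\rho^{\otimes k}\otimes\sigma^{\otimes l})$ with
$\sum_{k,l}\norm{H_{k,l}}_\infty\le\norm Q_{\mathrm{coef}}$. Comparing coefficients gives
\begin{equation}\label{eq:conditional}
e_{N,N'}(\rho,\sigma)=\sum_{k,l}\frac{N^{\downarrow k}(N')^{\downarrow l}}{m^{k+l}}
\tr\bigl((H_{k,l}\otimes I)(\Pi_N\rho^{\otimes N}\otimes\Pi_{N'}\sigma^{\otimes N'})\bigr).
\end{equation}
Here $N^{\downarrow k}$ is the falling factorial, and $H_{k,l}$ acts on the first $k$ samples
of $\rho$ and the first $l$ samples of $\sigma$. Both sides are linear in
\eqref{eq:projected}. By the first paragraph, \eqref{eq:conditional} therefore holds for
states of any rank.

Let $\delta_N=\max_\rho\tr((I-\Pi_N)\rho^{\otimes N})$. Removing the projectors changes each
trace in \eqref{eq:conditional} by at most $\norm{H_{k,l}}_\infty(\delta_N+\delta_{N'})$.
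Without the projectors, the right side has mean $Q(\rho,\sigma)$ for
$N,N'\sim\mathrm{Poisson}(m)$. Since
$\E[N^{\downarrow k}m^{-k}\delta_N]=\E\,\delta_{N+k}$, it remains to show that
$\E\,\delta_{N+k}\le2^{1-r}$ for $k\le n$.

The Young diagram of $\rho^{\otimes N}$ has the law of the Robinson--Schensted shape of $N$
independent letters drawn from the spectrum of $\rho$ (cf.\ \cite{OW16}). Its number of rows
is the length of the longest strictly decreasing subsequence. For $N\le5n$, a union bound
gives
\[
\delta_N\le\binom N{r+1}\frac1{(r+1)!}\le\left(\frac{5e^2n}{r^2}\right)^{r+1}\le2^{-r}.
\]
Finally, $\Pr[\mathrm{Poisson}(2n)>4n]\le2^{-n}\le2^{-r}$.
\end{proof}

\subsection{Wick expansion}

Let $r<d$, and suppose that both records have the form \eqref{eq:model}. Then
$\widehat P-P(\rho,\sigma)$ is a linear combination of \emph{terms}
\begin{equation}\label{eq:term}
\tr\bigl(\xi_{i_1}M_1\,\xi_{i_2}M_2\cdots\xi_{i_j}M_j\bigr),\qquad1\le j\le2D .
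\end{equation}
Each $\xi_i$ is one of the eight noise matrices. Each \emph{segment} $M_a$ is a possibly
empty product of the matrices $\psi,\chi$ of the two laboratories and their adjoints.
Segments act between five spaces: the system, and the two environments of each laboratory.

Terms with different $j$ are orthogonal. For two terms with the same $j$ and segments
$M_a$ and $M'_a$, Wick's formula gives the covariance
\begin{equation}\label{eq:wick}
\nu^j\sum_\pi\ \prod_{\text{cycles }(a_1\cdots a_l)\text{ of }\pi^{-1}c^{-1}\pi c}
\tr\Bigl(M_{a_1}\bigl(M'_{c^{-1}\pi c(a_1)}\bigr)^\dagger\cdots
M_{a_l}\bigl(M'_{c^{-1}\pi c(a_l)}\bigr)^\dagger\Bigr).
\end{equation}
Here $c=(1\,2\cdots j)$, and $\pi$ ranges over the permutations that match each noise matrix
of the first term with an occurrence of the same matrix in the second. We call the traces
in \eqref{eq:wick} \emph{loops}.

By cyclicity and the relation $\chi\chi^\dagger=\psi^\dagger\psi$, a nonempty loop is the
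trace of a product of $\rho$'s and $\sigma$'s. An empty loop equals $d$ in the system and
$r$ in an environment. This defines a polynomial $V$ such that, under \eqref{eq:model},
\begin{equation}\label{eq:second}
\E\abs{\widehat P}^2=P(\rho,\sigma)^2+V(\rho,\sigma).
\end{equation}

\paragraph{Evaluating $V$ at states of any rank.}
Replace $\psi,\chi$ and their adjoints by $\sqrt\rho$ in one laboratory and by $\sqrt\sigma$
in the other. These matrices satisfy the same relations, so every nonempty loop receives its
correct value. An empty loop in an environment must still be given the value $r$.

Call a segment \emph{outer} if it touches the system, and \emph{inner} otherwise. A word of
length $k$ passes through the system $k$ times, so a term has at most $K$ outer segments. We
represent a product of $l$ consecutive matrices of one laboratory by the monomial $y^l$, to
be evaluated at $y=\sqrt\rho$ or $y=\sqrt\sigma$. By linearity, loops obey two rules.
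\begin{enumerate}
\item A loop with an outer segment is an ordinary trace on $\CC^d$.
\item A loop of inner segments stays in one laboratory, say that of $\rho$. The product of
its segments is an even function $H(y)$, and its value is
\begin{equation}\label{eq:inner}
rH(0)+\sum_{i=1}^d\bigl(H(\sqrt{\lambda_i})-H(0)\bigr),
\end{equation}
where $\lambda_i$ are the eigenvalues of $\rho$.
\end{enumerate}
These rules are multilinear and use only values at points $y\in[0,1]$. We may therefore
replace a polynomial in the variables of the segments by any integral of products of
one-variable functions, of the correct parities, that agrees with it at those points.

Let $\Omega$ be the set of complex numbers within distance $r^{-1/2}$ of $[-1,1]$. The
\emph{norm} of an inner segment, assumed holomorphic near $\Omega$, is its supremum on
$\Omega$. The norm of an outer segment is its operator norm. The \emph{weight} of a term is
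the absolute value of its coefficient times the norms of all its segments.

\begin{lemma}[Variance from weights]\label{lem:loops}
Let $2D\le r<d$, and let $\rho,\sigma$ be any states. If the terms with $j$ noise matrices
have total weight at most $W_j$, then
\[
\abs{V(\rho,\sigma)}\le\left(\frac dr\right)^{2K}\sum_{1\le j\le2D}j\,(3r\nu)^j\,W_j^2 .
\]
\end{lemma}

\begin{proof}
In \eqref{eq:inner} we have $H'(0)=0$, and Cauchy's estimate gives
$\abs{H''}\le2r\sup_\Omega\abs H$ on $[-1,1]$. Since $\sum_i\lambda_i=1$, a loop of inner
segments is at most $2r$ times the product of their norms in absolute value. Any other loop
is at most $d$ times the product of the norms of its segments, and each $\pi$ has at most
$2K$ such loops.

It remains to count permutations, as in the cycle bounds of \cite{CGW26a,CGW26b}. The
centralizer of $c$ has order $j$, so the map $\pi\mapsto\pi^{-1}c^{-1}\pi c$ is at most
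$j$-to-one. Since $j\le r$,
\[
\sum_\pi(2r)^{\#\text{loops}}\le j\cdot2r(2r+1)\cdots(2r+j-1)\le j\,(3r)^j .
\]
Sum \eqref{eq:wick} over all pairs of terms.
\end{proof}

\subsection{Bounding the weights}

Put $\eta_0=300/\sqrt r$ and $\eta_*=\eta_0+2^{-T}\sqrt b$.

\begin{lemma}\label{lem:weights}
If $\eta_0\le1$, there is an expansion with
$W_j\le C^Kb\,e^{2\eta_0D}(8/\eta_*)^j$ for all $j$.
\end{lemma}

\begin{proof}
Consider one factor $U\,g(XX')\,U'$ with $g=h_{b,t}h_{b,t'}$. Let
$\mathcal X=\bigl(\begin{smallmatrix}0&X\\X'&0\end{smallmatrix}\bigr)$. Then $g(XX')$ is the
upper-left block of
\[
\frac1{2\pi i}\oint g(w^2)(w-\mathcal X)^{-1}\,\mathrm dw,
\]
taken over a large circle. Expand the resolvent in the noise. The diagonal and off-diagonal
blocks of the noiseless resolvent are represented by
\[
R_\pm(w,y)=\frac12\left(\frac1{w-y}\pm\frac1{w+y}\right).
\]
So a given sequence of $l$ noise matrices from $\{\xi_3,\xi_4\}$ has the polynomial coefficient
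\[
\frac1{2\pi i}\oint g(w^2)\prod_{a=0}^lR_\pm(w,y_a)\,\mathrm dw,
\]
where the sequence determines the signs. For $y_a\in[0,1]$, we may move the contour to the
curve $\gamma$ of points at distance
\[
\eta=\eta_0+2^{-\max\{t,t'\}}\sqrt b
\]
from $[-1,1]$. Note that $\eta_*\le\eta\le2$, and that $\abs w\ge\eta$ on $\gamma$.

Let $w\in\gamma$. For $y\in\Omega$ we have $\abs{R_\pm}\le2/\eta$, since $r^{-1/2}\le\eta/2$.
For $y\in[0,1]$,
\[
\abs{yR_\pm}\le1+\frac{\abs w}\eta\le\frac{2\abs w}\eta,\qquad
\abs{y^2R_+}=\abs{wyR_-}\le\frac{2\abs w^2}\eta .
\]
Each of $U,U'$ contributes either a noise matrix, or a factor $y$ that makes the adjacent
resolvent part of an outer segment. Suppose that $l'\le2$ of them contribute noise, and put
$j=l+l'$. The norms of the pieces of this factor then multiply to at most
\[
\left(\frac2\eta\right)^{l+1}\abs w^{2-l'}\le\left(\frac2\eta\right)^j\frac{2\abs w^2}\eta .
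\]
There are at most $4\cdot2^j$ ways to choose the $j$ noise matrices. So the parts of this
factor with $j$ noise matrices have total weight at most
\begin{equation}\label{eq:onefactor}
C\left(\frac4{\eta_*}\right)^j\frac1\eta\int_\gamma\abs{w^2g(w^2)}\,\abs{\mathrm dw}.
\end{equation}

By Lemma~\ref{lem:filter}, the polynomials $g(w^2)$ and $w^4g(w^2)/b^2$ are bounded by
$C2^{-8(t+t')}$ on $[-2,2]$. Apply Lemma~\ref{lem:growth} on the interval of radius one about
the point of $[-1,1]$ nearest to $w$. Since $\deg g\le2\cdot2^{\max\{t,t'\}}/\sqrt b$, their
bounds on $\gamma$ increase by a factor of at most
$e^{(2\deg g+4)\eta}\le Ce^{2\eta_0\deg g}$. Thus
\[
\abs{w^2g(w^2)}\le C2^{-8(t+t')}e^{2\eta_0\deg g}\min\{b,\ b^2/\abs w^2\}.
\]
The minimum integrates over $\gamma$ to at most $Cb^{3/2}$, and
$\sqrt b/\eta\le2^{\max\{t,t'\}}$. So \eqref{eq:onefactor} is at most
\[
Cb\,2^{-t-t'}e^{2\eta_0\deg g}(4/\eta_*)^j .
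\]

In a word of length $k$, there are at most $2^{j+k}$ ways to distribute $j$ noise matrices
among the factors. The degrees of its $g_i$ sum to at most $D$, and the sum of $2^{-t-t'}$
over the bands of one factor is at most $4$. Let $\alpha_k$ be the coefficients of $q_K$.
By \eqref{eq:powers},
\[
W_j\le\sum_{k=1}^K2^k\abs{\alpha_k}s^{1-k}(Cb)^k\,e^{2\eta_0D}(8/\eta_*)^j .
\]
The lemma follows from $b\le s\le2C_1b$ and $\sum_k\abs{\alpha_k}\le C^K$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:variance}}

\begin{proof}
Suppose first that $r=d$. Then $d\le10\sqrt n$, so $d/(\varepsilon\sqrt n)\le\sqrt{10}\,\Lambda$.
Consequently,
\[
D\sqrt{\frac dn}\le C\Lambda,\qquad\frac{D^2}n\le\frac{C\Lambda^2}d\le C\Lambda,\qquad
\frac dn\le\frac{10\varepsilon^2\Lambda^2}d,
\]
and Lemma~\ref{lem:full} gives the result.

Now suppose that $r<d$. Then $9\sqrt n\le r\le10\sqrt n$ and
$\Lambda=\sqrt d/(\varepsilon n^{1/4})$. It follows that
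\begin{equation}\label{eq:sizes}
\frac1\varepsilon\le\frac1\varepsilon\sqrt{\frac dr}\le\Lambda\le\log(d),\qquad
r\ge\frac d{\log^2(d)},\qquad D\le C\sqrt d\log(d).
\end{equation}
For large $d$ we therefore have $n\ge100$, $2D\le r\le n$, and $\eta_0\le1$.

Put $\vartheta=192\,r\nu/\eta_*^2$. Since $\nu\le200/r^2$, the bound $\eta_*\ge\eta_0$ gives
$\vartheta\le1/2$, and the bound $\eta_*\ge2^{-T}\sqrt b$ gives $\vartheta\le C4^T/(rb)$. By
Lemmas~\ref{lem:loops} and~\ref{lem:weights},
\[
\abs{V(\rho,\sigma)}\le\left(\frac dr\right)^{2K}C^Kb^2e^{4\eta_0D}\sum_{j\ge1}j\vartheta^j
\le e^{C\Lambda}\,\frac{4^T}r .
\]
Here we used that $K$, $K\log(d/r)$, and $\eta_0D$ are all at most $CK\sqrt{d/r}\le C\Lambda$.
Moreover, $4^T/r\le4\sqrt K\,(d/r)/\sqrt d$. By \eqref{eq:sizes}, each of $K$, $d/r$, and
$\varepsilon^{-2}$ is at most $e^{C\Lambda}$. Hence
\begin{equation}\label{eq:Vbound}
\abs{V(\rho,\sigma)}\le\frac{\varepsilon^2}{\sqrt d}\,e^{C\Lambda}.
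\end{equation}

To apply Lemma~\ref{lem:transfer}, we need a crude bound on coefficients. The polynomials $P$
and $P^2+V$ have degree at most $2D$. The block $P$ has at most $d^{CK}$ words, with
coefficients at most $d^{CK}$. By Lemma~\ref{lem:growth}, the absolute coefficients of each
$g_i$ sum to at most $C^{1+\deg g_i}$. Each product of record matrices has at most $2D$
factors, so it gives at most $4^D$ terms \eqref{eq:term}. The sum \eqref{eq:wick} has at most
$d^{2D}$ summands, and each is a polynomial of coefficient norm at most $d^{CD}$. Thus $P$ and
$P^2+V$ have coefficient norm at most $d^{CD}$.

Apply Lemma~\ref{lem:transfer} to $\Phi=\abs{\widehat P}^2$ and to $\Phi=\widehat P$, using
\eqref{eq:second} and \eqref{eq:unbiased}. Since $P(\rho,\sigma)$ is real, expanding the
square gives
\[
\E\bigl[\abs{\widehat P-P(\rho,\sigma)}^2\ok\bigr]\le\abs{V(\rho,\sigma)}+2^{-r}d^{CD}.
\]
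By \eqref{eq:sizes}, the last term is at most $\varepsilon^2/\sqrt d$ for large $d$. Together
with \eqref{eq:Vbound}, this completes the proof.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $C_0$ so that the bias in Proposition~\ref{prop:bias} is at most $\varepsilon/2$. The
choice $n=\ceil{C_*S(d,\varepsilon)}$ gives
\[
\frac d{\varepsilon\sqrt n}\le\frac{\log(d)}{C_*^{1/2}}\quad\text{if }\varepsilon\log(d)\le1,
\qquad
\frac{\sqrt d}{\varepsilon n^{1/4}}\le\frac{\log(d)}{C_*^{1/4}}\quad\text{if }\varepsilon\log(d)>1 .
\]
We can therefore choose $C_*$ so that $\Lambda\le\log(d)$ and the factor $e^{C\Lambda}$ in
Proposition~\ref{prop:variance} is at most $d^{1/8}$. The polynomial $f$ has $2J+1$ blocks.
The triangle inequality in $L^2$ and Markov's inequality give
\[
\Pr\bigl[\mathcal E\text{ and }\abs{\widehat f-f(\rho,\sigma)}>\varepsilon/2\bigr]
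\le C\log^2(d)\,d^{-3/8}.
\]
If $r=d$, no run aborts. Otherwise, the probability of an abort is at most $2^{2-r}$ by
Lemma~\ref{lem:transfer}, and $r\ge d/\log^2(d)$.

To use a fixed number of samples, let a laboratory also abort when $N>4n$. This adds at most
$2\cdot2^{-n}$ to the failure probability. For $d\ge d_0$ with $d_0$ large enough, the total
failure probability is at most $\frac14d^{-1/4}$, and each laboratory uses at most $4n$ samples.

For $d<d_0$, run Algorithm~\ref{alg:record} with $n=\ceil{C_2d^2/\varepsilon^2}$ and the same
limit of $4n$ samples. Then $r=d$. Let $U_\rho,U_\sigma$ be the first matrices of the two
records, and return $\frac12\norm{Y(U_\rho,U_\sigma)}_1$. By H\"older's inequality, the error
is at most $C(\delta+\delta^2)$, where
$\delta^2=\norm{U_\rho-\psi_\rho}_2^2+\norm{U_\sigma-\psi_\sigma}_2^2$ has mean $4d^2/n$. For a
large constant $C_2$, Markov's inequality bounds the failure probability by
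$\frac14d_0^{-1/4}$. Since $d$ is bounded, $n=O(S(d,\varepsilon))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:many}]
Let $R$ be the least odd integer with $R\ge8\log(3M^2)/\log(d)$. Take $R$ independent outcomes
for each state. For a pair of states, combine their $i$th outcomes for $1\le i\le R$, and take
the median of the $R$ estimates. It has error above $\varepsilon$ with probability at most
$2^R(\frac14d^{-1/4})^{R/2}=d^{-R/8}\le1/(3M^2)$. There are fewer than $M^2$ quantities to
estimate.
\end{proof}

\section*{AI Use Disclosure}

This paper was written by an AI model. Its proofs have not been checked by a human referee.

\begin{thebibliography}{PSTW25}

\bibitem[ALL22]{ALL22}
A.~Anshu, Z.~Landau, and Y.~Liu. Distributed quantum inner product estimation.
In \emph{STOC}, 2022.

\bibitem[BST26]{BST26}
A.~Bakshi, A.~V. Singh, and X.~Tan. Optimal spectrum estimation. arXiv:2609.30171, 2026.

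\bibitem[CGW26a]{CGW26a}
Z.~Chen, M.~Gao, and Q.~Wang. Optimal von Neumann entropy estimation. arXiv:2608.11151, 2026.

\bibitem[CGW26b]{CGW26b}
Z.~Chen, M.~Gao, and Q.~Wang. Optimal trace distance estimation. arXiv:2611.32530, 2026.

\bibitem[EVB+20]{EVB+20}
A.~Elben, B.~Vermersch, R.~van Bijnen, et al. Cross-platform verification of intermediate
scale quantum devices. \emph{Physical Review Letters}, 124:010504, 2020.

\bibitem[Hay98]{Hay98}
M.~Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model.
\emph{Journal of Physics A}, 31:4633--4655, 1998.

\bibitem[HKP20]{HKP20}
H.-Y. Huang, R.~Kueng, and J.~Preskill. Predicting many properties of a quantum system from
very few measurements. \emph{Nature Physics}, 16:1050--1057, 2020.

\bibitem[Low19]{Low19}
G.~H. Low. Hamiltonian simulation with nearly optimal dependence on spectral norm.
In \emph{STOC}, 2019.

\bibitem[LT26]{LT26}
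A.~Lowe and X.~Tan. Preprint on random dimension reduction, 2026. Bounds as quoted in
\cite{CGW26b,Wan26}.

\bibitem[OW16]{OW16}
R.~O'Donnell and J.~Wright. Efficient quantum tomography. In \emph{STOC}, 2016.

\bibitem[PSTW25]{PSTW25}
A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright. Mixed state tomography reduces to pure
state tomography. arXiv:2511.15806, 2025.

\bibitem[Ste89]{Ste89}
L.~A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with
application to measurement error models. \emph{Communications in Statistics: Theory and
Methods}, 18:4335--4358, 1989.

\bibitem[TWZ25]{TWZ25}
E.~Tang, J.~Wright, and M.~Zhandry. Conjugate queries can help. arXiv:2510.07622, 2025.

\bibitem[Ver18]{Ver18}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wan26]{Wan26}
Q.~Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600, 2026.

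\bibitem[Wat18]{Wat18}
J.~Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.

\bibitem[WZ24]{WZ24}
Q.~Wang and Z.~Zhang. Fast quantum algorithms for trace distance estimation.
\emph{IEEE Transactions on Information Theory}, 70(4):2720--2733, 2024.

\end{thebibliography}

\appendix

\section{Proof of the polynomial bounds}\label{app:poly}

\subsection{Filter bands}\label{app:filter}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Fix a smooth, real, even function $\kappa$ that equals $1$ on $[-1,1]$ and vanishes outside
$[-3/2,3/2]$. Put $\varphi(\tau)=\kappa(3\tau/2)$. Define real even functions $\kappa_t$ through
their Fourier transforms:
\[
\widehat\kappa_0(\tau)=\widehat\kappa(\tau)\varphi(\tau),\qquad
\widehat\kappa_t(\tau)=\widehat\kappa(\tau)\bigl(\varphi(2^{-t}\tau)-\varphi(2^{1-t}\tau)\bigr)
\quad(t\ge1).
\]
Then $\sum_t\kappa_t=\kappa$. The function $\widehat\kappa_t$ vanishes for $\abs\tau>2^t$, and for
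$t\ge1$ it also vanishes for $\abs\tau<2^t/3$. Since $\widehat\kappa$ is a Schwartz function, every
Schwartz seminorm of $\kappa_t$ decays faster than any power of $2^{-t}$. In particular,
\[
\abs{\kappa_t(y)}+\abs{\kappa_t'(y)}\le C2^{-8t}(1+\abs y)^{-6}.
\]

Let $k_t(\theta)=\sum_{a\in\mathbb Z}\kappa_t((\theta+a\pi)/\sqrt b)$. By Poisson summation, $k_t$
is a linear combination of the functions $\cos(2l\theta)$ with $2l\sqrt b\le2^t$. For
$x=4\sin^2\theta$ we have $\cos(2\theta)=1-x/2$. Hence $k_t(\theta)=h_{b,t}(x)$ for a real
polynomial $h_{b,t}$ of degree at most $2^t/\sqrt b$.

Let $0\le\theta\le\pi/2$. Then $\abs{\theta+a\pi}\ge\max\{\theta,\abs a\}$, and $b\le1$, so
\[
\abs{k_t(\theta)}+\sqrt b\,\abs{k_t'(\theta)}\le C2^{-8t}(1+\theta/\sqrt b)^{-4}.
\]
The first bound of the lemma follows from $x\le4\theta^2$. For the second,
$xh_{b,t}'(x)=\frac12\tan(\theta)\,k_t'(\theta)$, and $\tan\theta\le2\theta$ when $x\le3$. Finally,
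$\sum_tk_t(\theta)=\kappa(\theta/\sqrt b)$, because $\frac32\sqrt b<\pi/2$. If $x\le b$, then
$\theta\le\frac\pi2\sin\theta\le\sqrt b$, and this sum equals $1$.
\end{proof}

\subsection{Limiting the number of occurrences of each band}\label{app:block}

For a polynomial $G(z_0,\dots,z_T)$, let $[G]$ be the sum of the coefficients of those monomials
in which each $z_t$ has exponent at most $m_t$. By construction, $P_{b,s}=[G_z]$.

\begin{lemma}[Truncation]\label{lem:truncate}
Suppose that $G$ has degree at most $2K$ in each variable, and that $\abs G\le1$ on the box
$\prod_{t=0}^T[-4^t,4^t]$. Then
\[
\abs*{[G]-G(1,\dots,1)}\le2(T+1)2^{-2^T}\qquad\text{and}\qquad\abs*{[G]}\le2 .
\]
\end{lemma}

\begin{proof}
Let $p$ be a polynomial in one variable, of degree at most $2K$, with $\abs p\le1$ on $[-4^t,4^t]$.
Use Lemma~\ref{lem:growth} and Cauchy's estimate on the circle of radius $k4^t/(2K)$. For $k>m_t$,
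the $k$th coefficient of $p$ is at most $(2eK4^{-t}/k)^k\le2^{-k}$ in absolute value. Let $L_t$ be
the functional that sums the coefficients of order above $m_t$. Its norm, with respect to the
supremum on $[-4^t,4^t]$, is thus at most $\delta:=2^{-2^T}$.

We obtain $[G]$ by applying the functional $p\mapsto p(1)-L_tp$ in each variable $z_t$. Evaluation
at $1$ has norm one. Expanding the product of these functionals gives
\[
\abs*{[G]-G(1,\dots,1)}\le(1+\delta)^{T+1}-1\le2(T+1)\delta\le1,
\]
since $(T+1)\delta\le1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
(1) The length is at most $\deg q_K\le K$, by \eqref{eq:powers}. Each factor contains two bands, so
$G_z$ has degree at most $2K$ in $z$. Since $4^T\le4\sqrt{Kdb}$ and $b\ge1/d$, a word that is not
deleted has degree at most
\[
K+\sum_{t=0}^T\frac{m_t2^t}{\sqrt b}\le K+\frac{24K+4\cdot4^T}{\sqrt b}
\le K+24K\sqrt d+16\sqrt{Kd}\le41K\sqrt d .
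\]

(2) By \eqref{eq:Ynorm}, we have $\abs{G_z}\le2ds\le Cdb$ on the box. Lemma~\ref{lem:truncate} gives
\[
\abs{P_{b,s}-G_{(1,\dots,1)}}\le Cdb\,(T+1)2^{-2^T}\le Cdb\,2^{-8T}.
\]
By Lemma~\ref{lem:filter}, the bands above $T$ satisfy
$\sqrt x\,\abs{\sum_{t>T}h_{b,t}(x)}\le C\sqrt b\,2^{-8T}$. Adding them changes $Y_h$ by at most
$Cdb\,2^{-8T}$ in trace norm. By \eqref{eq:qlip}, the total error is at most
$Cdb\,2^{-8T}\le C/(K^2db)$.

(3) Let $z$ lie in the box. By Lemma~\ref{lem:filter}, the odd function $y\mapsto yh_z(y^2)$ is
bounded by $C$ and is $C$-Lipschitz on $[-3/2,3/2]$. A Lipschitz function keeps its Lipschitz
constant when it is applied to Hermitian matrices with the Hilbert--Schmidt norm. Applying this to
$\bigl(\begin{smallmatrix}0&u\\u^\dagger&0\end{smallmatrix}\bigr)$ shows that
$u\mapsto u\,h_z(u^\dagger u)$ is $C$-Lipschitz. Hence so is $(u,v)\mapsto Y_{h_z}$. By
\eqref{eq:qlip} and $\norm\cdot_1\le\sqrt{2d}\,\norm\cdot_2$,
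\[
\abs{G_z(u,v)-G_z(\tilde u,\tilde v)}\le C\sqrt d\,\bigl(\norm{u-\tilde u}_2+\norm{v-\tilde v}_2\bigr).
\]
Apply the second bound of Lemma~\ref{lem:truncate} to this difference, as a polynomial in $z$.
\end{proof}

\end{document}
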